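# Round Complexity of Distributed Partitioned Optimization on Every Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed partitioned optimization, each of the $m$ nodes of a network holds a convex function of a few variables, and the network minimizes the sum. We ask how many communication rounds this takes when no condition number is available. The answer is governed by one graph parameter,
$$\Gamma(\mathcal G)=\max_{U,U'}\ \operatorname{dist}(U,U')\sqrt{\operatorname{cut}(U,U')},$$
where $U,U'$ range over disjoint sets of nodes. For every network of polylogarithmic degree, with polylogarithmically many variables per node and messages of polynomial length, the optimal number of rounds is $\Gamma^{1\pm\eta}$ for arbitrarily small fixed $\eta>0$. The upper bound is attained by a deterministic path-following method that never waits for a network-wide exchange. The lower bound holds for all randomized protocols. On a bounded-degree network of diameter $D$, the method needs at most about $\sqrt{mD}$ rounds, in place of the $D\sqrt m$ rounds of a distributed interior-point method.

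**Keywords:** distributed optimization, convex optimization, communication complexity, interior-point methods, lower bounds.

## 1. Introduction

Many problems in estimation, control and resource allocation are solved by agents that keep their own data and talk only to their neighbors. Often the cost of an agent involves only a small part of the decision vector. A basic question for such *partitioned* problems is how the shape of the network determines the time needed to solve them.

Notarnicola et al. (2018) and Cannelli et al. (2021) developed asynchronous methods for this setting. Chezhegov et al. (2022) gave each variable its own connected subnetwork and combined the Laplacians of these subnetworks into one matrix $\mathbf W$. For smooth strongly convex costs with condition number $\kappa$, this yields $O(\sqrt{\kappa\chi(\mathbf W)}\log(1/\varepsilon))$ rounds, where $\chi(\mathbf W)$ is the condition number of $\mathbf W$. The message-passing rates of Ding et al. (2025) also depend on curvature.

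Dong et al. (2022) and Ghadiri et al. (2024) removed the condition number, but they bound the total number of oracle calls or bits. The best round bound without a condition number that we know comes from interior-point methods. These make about $\sqrt m$ iterations (Nesterov and Nemirovskii, 1994; Lee and Sidford, 2019). Each iteration needs a pass over the network, as in Khoshfetrat Pakazad et al. (2015), for a total of about $D\sqrt m$ rounds.

These works leave two questions open. The first is whether the diameter must be paid at every iteration. The second is what an arbitrary protocol can achieve. The round lower bounds of Arjevani and Shamir (2015) and Scaman et al. (2017) restrict the form of the updates, and that of Bubeck et al. (2019) concerns oracle algorithms. All three use functions of many variables.

We answer both questions, up to an arbitrarily small loss in the exponent, for each network of polylogarithmic degree. If two regions are at distance $\rho$ and are joined by $w$ edge-disjoint paths, then information may have to cross between them about $\sqrt w$ times. Our main result is that this is the only obstruction: one algorithm meets the bounds for all pairs of regions simultaneously.

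The algorithm moves an ellipsoid that is softly inscribed in the feasible set. Using such an ellipsoid to make the iteration count depend on the dimension, rather than on the number of constraints, is the idea behind the barrier of Lee and Sidford (2019). We order its Cholesky factor as in nested dissection (George, 1973) and weight the logarithms of its diagonal entries, as Chua (2006) did for semidefinite programs. The new step is to give each variable a weight equal to the *square of its communication delay*. Variables that are expensive to coordinate then move slowly enough to be updated from old information.

Section 2 states the results and develops the method. Section 3 proves the lower bound, and Section 4 computes $\Gamma$ for several networks. Technical proofs are in the Appendix.

### 1.1 Notation

The network $\mathcal G=(\mathcal V,\mathcal E)$ is connected and has $m\ge2$ nodes, diameter $D$ and maximum degree $\Delta$. For disjoint nonempty $U,U'\subseteq\mathcal V$, let $\operatorname{cut}(U,U')$ be the least number of edges whose removal separates $U$ from $U'$. By Menger's theorem, it equals the largest number of edge-disjoint paths between them. We have
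$$\max\{D,\sqrt{m-1}\}\le\Gamma\le\sqrt{|\mathcal E|D}.\tag{1}$$
For the left inequality, take two farthest nodes or the two color classes of a spanning tree. For the right one, note that $\operatorname{dist}\cdot\operatorname{cut}\le|\mathcal E|$.

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The operator norm is $\|\cdot\|_{\rm op}$. Constants in $O(\cdot)$ are absolute.

## 2. Distributed partitioned optimization

### 2.1 Problem statement and main results

Consider
$$\min_{x\in[-1,1]^n}\ f(x)=\sum_{i=1}^m f_i\big(x^{[\mathcal N_i]}\big),\qquad|\mathcal N_i|\le k.\tag{2}$$
We call $k$ the *width*. Each $f_i$ is convex and 1-Lipschitz in the $\ell_1$ norm, and may be constant in some of its variables. Other boxes and Lipschitz constants are covered by rescaling $\varepsilon$. As in Chezhegov et al. (2022), the set $\mathcal V^v=\{i:v\in\mathcal N_i\}$ of *holders* of each variable $v$ is nonempty and connected in $\mathcal G$.

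All nodes know $\mathcal G$, the sets $\mathcal N_i$ and the accuracy $\varepsilon\le1$. Only node $i$ knows $f_i$. In a round, every node sends $B$ bits to each neighbor. Local computation is unrestricted. A protocol *solves* (2) if every node outputs its coordinates of one common feasible $x$ with $f(x)\le\min f+\varepsilon$. Put $L=\ln(2km/\varepsilon)$.

**Theorem 1.** *For every network and every integer $d\ge1$, there is a deterministic protocol with $B=O(k^3m^3L^2)$ that solves (2) in at most*
$$\Gamma(\mathcal G)\,D^{1/d}\,(kL)^{O(d)}$$
*rounds.*

**Theorem 2.** *For every network, every $B\ge1$ and every $\eta\in(0,1/2)$, there are $q=(\ln(2mB))^{O(1/\eta)}$ and sets $\mathcal N_i$ of width $O(\Delta q^6)$ with the following property. Any randomized protocol that solves every instance with these sets to accuracy $1/8$, with probability at least $2/3$, needs at least $\Gamma(\mathcal G)^{1-\eta}/q$ rounds.*

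By (1), $D\le\Gamma$, and every fixed power of $\ln m$ is $\Gamma^{o(1)}$. The two theorems therefore match.

**Corollary 3.** *Fix $\eta>0$. Suppose that $\Delta$ and $\ln(1/\varepsilon)$ are polylogarithmic in $m$, that $\varepsilon\le1/8$, and that $m^4\le B\le m^{O(1)}$. Let $k$ be a sufficiently large fixed power of $\ln m$. For all large $m$ and every such network, the optimal worst-case number of rounds over problems of width $k$ lies between $\Gamma^{1-\eta}$ and $\Gamma^{1+\eta}$.*

**Remark.** These results concern rounds. The protocol uses long messages, and for general $f_i$ its local work is exponential in $k$. On smooth well-conditioned problems, first-order methods may need fewer rounds.

### 2.2 The proposed method

We may assume $d\le\log_2m$, since larger $d$ does not improve Theorem 1.

**Reduction to a linear program.** Shift $f_i$ so that $f_i(0)=0$. Node $i$ takes tangent affine minorants $l$ of $f_i$ at the points of an $\varepsilon/(4m)$-net, in the $\ell_1$ norm, inside its cube. Their maximum is within $\varepsilon/(2m)$ of $f_i$. Their slopes have entries in $[-1,1]$, and $|l|\le3k$ on the cube.

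The node adds a private variable $\zeta_i$, the bounds $[-1,1]$ on all its variables, and the constraints
$$\zeta_i+\tfrac12-\frac{l(x)}{12k}\ge0.$$
Minimizing $\sum_i\zeta_i$ to accuracy $\varepsilon/(24k)$ solves (2).

From now on, $x\in\mathbb R^n$ includes the private variables, so $n\le(k+1)m$. Write the program as
$$\min\ \langle c,x\rangle\quad\text{subject to}\quad s_a(x)=s_a(0)+\langle a,x\rangle\ge0\quad\text{for all constraints }a.$$
There are $N$ constraints, with $\ln N=O(kL)$. Each is known to one node and involves only that node's variables. Moreover,
$$1\le\|a\|\le2,\qquad s_a(0)\ge\tfrac14,\qquad s_a\le2\ \text{ on the cube}.\tag{3}$$

**Levels and delays.** Take partitions $\mathcal P_1,\dots,\mathcal P_d=\{\mathcal V\}$ of the nodes into clusters, each refining the next. The *level* of a variable $v$ is the least $j$ such that its holders lie in one cluster of $\mathcal P_j$. Call this cluster $C(v)$.

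**Lemma 4.** *One can choose the partitions and integers $1\le\rho_1\le\dots\le\rho_d\le m^{O(1)}$ so that any two nodes of a cluster of $\mathcal P_j$ are within distance $\rho_j$ in $\mathcal G$, and*
$$\nu:=\sum_v\rho(v)^2\le\Gamma^2D^{2/d}(kL)^{O(1)},$$
*where $\rho(v)=\rho_j$ for a variable of level $j$.*

The proof is in Appendix A. Number the variables in order of nonincreasing level, and put $R=\operatorname{diag}(\rho(v))$. Thus $u\le v$ implies $\rho(u)\ge\rho(v)$, and $\|R\|^2=\nu$.

**Potential.** For a sufficiently large absolute constant $C_0$, set
$$p=C_0kL^2,\quad\Lambda=42p,\quad\alpha=(4\Lambda^2)^{-2d-2},\quad\delta=\frac{\alpha^4}{\sqrt\nu},\quad t_*=\frac{k\nu}{\alpha\varepsilon}.$$
Let $\mathcal L$ be the space of $n\times(n+1)$ matrices $X=[x\mid A]$ with $A$ lower triangular. Call $X$ *admissible* if all $s_a(x)$ and all $A_{vv}$ are positive. For each constraint, define
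$$s_a=s_a(x),\quad u_a=A^\top a,\quad y_a=(s_a,u_a),\quad r_a=\frac{\|y_a\|}{s_a},\quad\omega_a=p\,r_a^{p-2}.$$
With $\psi(s,u)=\|(s,u)\|^p/s^{p-2}$, the potential is
$$\Phi(X)=t\langle c,x\rangle+\frac\lambda2\|RX\|^2+\frac1N\sum_a\psi(y_a)-\sum_v\rho(v)^2\ln A_{vv}.$$

Let $G\in\mathcal L$ be the gradient of $Z\mapsto\Phi(X+AZ)$ on $\mathcal L$ at $Z=0$. The *residual* is $E=R^{-2}G$. Differentiation gives
$$\nabla_u\psi(y_a)=\omega_au_a,\qquad\partial_s\psi(y_a)=\omega_a\Big(\frac{2s_a}p-\Big(1-\frac2p\Big)\frac{\|u_a\|^2}{s_a}\Big).\tag{4}$$
Hence, with $\operatorname{low}$ denoting the lower triangular part including the diagonal,
$$G=\big[A^\top\nabla_x\Phi\ \big|\ \operatorname{low}(A^\top MA)-R^2\big],\qquad M=\lambda R^2+\frac1N\sum_a\omega_aaa^\top.\tag{5}$$

**Iteration.** Start from $x=0$, $A=\alpha^3I$, $\lambda=\alpha^{-6}$ and $t=0$. At iteration $\tau=0,1,\dots$, do the following.

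1. Let row $v$ of $\widehat E$ be row $v$ of the residual from iteration $\tau-\rho(v)$, or zero if $\tau<\rho(v)$. Each residual may be rounded, with error at most $\alpha^2$ in norm.
2. Set $X^+=X+AZ$, where $Z=-\alpha R^{-1}\widehat E$.
3. If $\lambda>1$, replace $\lambda$ by $\max\{1,(1-\delta)\lambda\}$. Otherwise replace $t$ by $t+\delta(1+t)$.

Stop and output $x$ once $t\ge t_*$.

**Lemma 5.** *Each iteration can be carried out in one round, with $O(mn^2)$ numbers sent over each edge.*

*Proof.* Each node stores the rows of $X$ for its own variables. We maintain the property
$$A_{vu}\ne0\ \Longrightarrow\ C(v)\subseteq C(u),\tag{6}$$
which holds initially.

Assign each constraint term of $\Phi$ to the node that knows it. Assign the remaining terms belonging to a variable to one of its holders. This splits $E$ into $m$ *shares*, each computable by one node from its stored rows.

By (5) and (6), row $v$ of the share of node $i$ vanishes unless $i\in C(v)$. Its entry $(v,u)$ in the triangular block vanishes unless also $i\in C(u)$. In that case $C(v)\subseteq C(u)$, because $u\le v$ and the partitions are nested. Thus $Z$ has the pattern (6), and so does $AZ$.

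In every round, each node rounds its current share, keeping zeros, and starts broadcasting it along a shortest-path tree. After $\rho(v)$ rounds, all nodes of $C(v)$ know the same rounded row $v$ of the residual.

The update of row $w$ uses row $v$ of $Z$ only if $A_{wv}\ne0$. All holders of $w$ then lie in $C(v)$. They can therefore perform the update, and their copies stay equal. Each edge carries at most one share per source in a round. ∎

### 2.3 Convergence of the method

Call a state $(X,\lambda,t)$ *centered* if $X$ is admissible, $1\le\lambda\le\alpha^{-6}$, $0\le t\le2t_*$ and $\|E\|\le\alpha$. Theorem 1 follows from three lemmas. The first two are proved in Appendices B and C.

**Lemma 6.** *In a centered state:*

*(a) $\frac12R^2\preceq A^\top MA\preceq2R^2$, and $\frac1N\sum_a\omega_a\|y_a\|^2=O(p\nu)$;*

*(b) $t\langle c,x-\bar x\rangle\le O(p\lambda\nu)$ for every feasible $\bar x$;*

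*(c) $r_a\le3/2$ for every constraint.*

**Lemma 7.** *Suppose that an iteration starts in a centered state and $\|RZ\|\le\alpha^2$. Then $X^+$ is admissible, and the new residual satisfies*
$$\big\|R(E^+-E)-H(RZ)\big\|\le3\alpha^3$$
*for some self-adjoint operator $H$ on $\mathcal L$ with spectrum in $[\Lambda^{-1},\Lambda]$.*

So the residual evolves as in gradient descent on a well-conditioned function, with level $j$ running on the time scale $\rho_j$. The next lemma shows that the delays do not make this system unstable.

**Lemma 8.** *All states of the method are centered.*

*Proof.* Let $E_j$ be $E$ with all rows outside level $j$ set to zero, and define $E_{\le j}$ and $E_{>j}$ similarly. Put $\beta_j=\alpha(4\Lambda^2)^{-j}$, so $\beta_j\ge\alpha^2$ for $j\le d$. We prove by induction on time that $X$ is admissible and
$$V_j:=\sum_{i\le j}\rho_i\|E_i\|^2\le\rho_j\beta_j^2\qquad(j=1,\dots,d).\tag{7}$$
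These inequalities give $\|E_j\|\le\beta_j$. Hence $\|E\|\le\alpha$ and $\|E_{>j}\|\le\beta_j/(2\Lambda^2)$.

Initially, the quadratic and logarithmic terms of $\Phi$ cancel in $G$. By (3), $r_a^2\le1+64\alpha^6$, so $\omega_a\le2p$ and $\|\nabla\psi(y_a)\|=O(p)$. Thus $\|E\|=O(p\alpha^3)\le\alpha^2$, and (7) holds.

Suppose that (7) has held up to the current iteration. Then $\|\widehat E_j\|\le2\beta_j$, so $\|RZ\|\le\alpha^2$. Lemma 7 applies to this iteration and to all earlier ones, and gives
$$\|R(E^+-E)\|\le2\Lambda\alpha^2.$$
Over at most $\rho_j$ iterations, $E_j$ therefore changes by at most $2\Lambda\alpha^2$. Adding the rounding error, or the initial residual when $\tau<\rho_j$, we obtain $\|\widehat E_j-E_j\|\le3\Lambda\alpha^2$. Since $d\le\Lambda$, it follows that
$$R(E^+-E)=-\alpha HE+\Xi,\qquad\|\Xi\|\le4\Lambda^3\alpha^3\le\frac{\alpha\beta_j}{4\Lambda}.$$

Write $z=\|E_{\le j}\|$. Expanding the squares in $V_j^+$ gives
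$$\begin{aligned}
V_j^+-V_j&\le2\langle E_{\le j},-\alpha HE+\Xi\rangle+4\Lambda^2\alpha^4\\
&\le-\frac{2\alpha}\Lambda z^2+2z\big(\alpha\Lambda\|E_{>j}\|+\|\Xi\|\big)+4\Lambda^2\alpha^4\\
&\le\frac\alpha\Lambda\Big(-2z^2+\frac32z\beta_j+\frac14\beta_j^2\Big)\ \le\ \frac\alpha\Lambda(\beta_j^2-z^2).
\end{aligned}$$
The third line uses $16\Lambda^3\alpha^3\le\beta_j^2$. Since $z^2\ge V_j/\rho_j$,
$$V_j^+\le\Big(1-\frac\alpha{\Lambda\rho_j}\Big)V_j+\frac\alpha\Lambda\beta_j^2\le\rho_j\beta_j^2.\qquad∎$$

*Proof of Theorem 1.* At termination, $\lambda=1$ and $t\ge t_*$. By Lemmas 8 and 6(b), $x$ is feasible and its error in the linear program is $O(p\alpha\varepsilon/k)\le\varepsilon/(24k)$. The number of iterations is
$$O\big(\delta^{-1}\ln(t_*/\alpha^6)\big)=(kL)^{O(d)}\sqrt\nu.$$
Lemmas 4 and 5 give the round bound.

By Lemma 6, the entries of all shares are at most $2^{O(p)}$ in absolute value. Rounding them to precision $\alpha^2/(m(n+1))$ is sufficient and takes $O(p)$ bits per entry. Hence $B=O(mn^2p)=O(k^3m^3L^2)$. ∎

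## 3. A matching lower bound

Choose $U,U'$ attaining $\Gamma$, and write $\rho=\operatorname{dist}(U,U')$ and $w=\operatorname{cut}(U,U')$. We encode nearly $\sqrt w$ steps of pointer chasing in a convex problem, and place successive steps alternately in $U$ and $U'$.

The difficulty is that a convex problem permits mixtures of pointers, and small errors in a mixture can grow from step to step. To prevent this, we route different pointers through almost disjoint sets of functions. These sets are graphs of polynomials, as in the designs of Nisan and Wigderson (1994).

### 3.1 The hard functions

Let $g=\lceil2\log_2(100m^6B)\rceil$, and choose a prime $q$ between $(16g)^{1/\eta}$ and twice that number. Put
$$\gamma=\frac gq\le\frac1{16},\qquad K=\Big\lfloor\frac q{8g}\Big\rfloor\ge q^{1-\eta}.$$
Let $h\ge0$ be the largest integer with $q^{2h}\le w$, and let $T=K^h$. Then $T\le m$ and
$$\rho T\ge\rho(\sqrt w/q)^{1-\eta}\ge\Gamma^{1-\eta}/q.\tag{8}$$

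A *pointer* is an element of the set $\mathcal A$ of polynomials of degree less than $g$ over $\mathbb F_q$. Distinct pointers agree at no more than $g$ points. The private data are $T$ tables $\pi_1,\dots,\pi_T:\mathcal A\to\mathcal A$. For $a,b\in\mathcal A$, let $\sigma(a,b)\in\mathbb R^{\mathbb F_q^3}$ have entry $1/q$ at each triple $(\xi,a(\xi),b(\xi))$, and zero elsewhere.

Split $\mathbb F_q$ into sets $I_1,\dots,I_K$, each of size at least $8g$. Take a complete rooted tree of depth $h$ in which the children of each internal vertex are indexed by $\mathbb F_q^2$.

Each vertex receives an interval of table indices. The root receives $\{1,\dots,T\}$. A vertex splits its interval into $K$ equal consecutive parts, and gives the $j$-th part to all children $(\xi,\xi')$ with $\xi\in I_j$. Let $F_v$ be the map that applies the tables in the interval of $v$ in increasing order. For a leaf, this is one table.

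Each vertex $v$ has a block of variables $z_v\in\mathbb R^{\mathbb F_q^3}$ and a function $\varphi_v$, defined as the $\ell_1$ distance to a cone.

* For a leaf, $\varphi_v$ depends on $z_v$. Its cone is generated by the vectors $\sigma(a,F_v(a))$, $a\in\mathcal A$.
* For an internal vertex, $\varphi_v$ depends on $z_v$ and on the blocks of its children. Its cone has one generator for each sequence $(a_0,\dots,a_K)\in\mathcal A^{K+1}$. In this generator, $z_v=\sigma(a_0,a_K)$. For $\xi\in I_j$, the block of child $(\xi,a_0(\xi))$ is $\sigma(a_{j-1},a_j)$. All other blocks are zero.

Finally, let $\varphi_{\rm out}$ be the $\ell_1$ distance from $z_{\rm root}$ to $\operatorname{conv}\{\sigma(0,b):b\in\mathcal A\}$. Set
$$f=\tfrac12\Big(\varphi_{\rm out}+\sum_v\varphi_v\Big).$$
Only the leaf functions depend on the tables. Each variable occurs in two terms, so any partial sum is 1-Lipschitz in $\ell_1$.

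**Lemma 9.** *The minimum of $f$ on the cube is zero. If $f(z)\le1/8$, then $F_{\rm root}(0)$ can be recovered from $z_{\rm root}$ alone.*

*Proof.* Put $z_{\rm root}=\sigma(0,F_{\rm root}(0))$. Moving down the tree, use the generator given by the true intermediate pointers below each nonzero block, and use zero below each zero block. This gives $f=0$.

For $a,b\in\mathcal A$, define a linear functional with coefficients in $[-1,1]$:
$$Y_{a,b}(z)=\sum_\xi\ \sum_{\xi''\ne b(\xi)}z(\xi,a(\xi),\xi'')-2\gamma\sum_\xi\ \sum_{\xi'\ne a(\xi)}\ \sum_{\xi''}z(\xi,\xi',\xi'').$$
Counting agreements between polynomials gives
$$Y_{a,b}(\sigma(a',b'))\in\begin{cases}\{0\},&a'=a,\ b'=b,\\ [1-\gamma,\,1],&a'=a,\ b'\ne b,\\ [-2\gamma,\,-\gamma/2],&a'\ne a.\end{cases}\tag{9}$$
We claim that for all $v$, $a$ and $z$,
$$Y_{a,F_v(a)}(z_v)\le\sum_{u\text{ in the subtree of }v}\varphi_u(z).\tag{10}$$

A functional with coefficients in $[-1,1]$ that is nonpositive on a cone is at most the $\ell_1$ distance to that cone. Together with (9), this proves (10) for leaves.

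For an internal vertex, let $a_0^*=a,a_1^*,\dots,a_K^*$ be the true intermediate pointers. Define
$$S(z)=\sum_{j=1}^K\frac2{|I_j|}\sum_{\xi\in I_j}Y_{a_{j-1}^*,a_j^*}\big(z_{\text{child }(\xi,a(\xi))}\big).$$
We check that $Y_{a,a_K^*}(z_v)\le S(z)$ on each generator $(a_0,\dots,a_K)$.

* On the true sequence, both sides vanish.
* Suppose $a_0=a$ but the sequence deviates later. The left side is at most 1. The first deviating stage contributes at least $2(1-\gamma)$ to $S$, and every other stage at least $-4\gamma$. Hence $S\ge2-4\gamma K\ge3/2$.
* Suppose $a_0\ne a$. The left side is at most $-\gamma/2$. At most $g$ of the blocks in $S$ are nonzero, so $S\ge-g\cdot\frac2{8g}\cdot2\gamma=-\gamma/2$.

Thus $Y_{a,a_K^*}(z_v)\le S(z)+\varphi_v(z)$ for all $z$. Induction gives (10), because $2/|I_j|\le1$ and all $\varphi_u$ are nonnegative.

Now let $f(z)\le1/8$ and $b^*=F_{\rm root}(0)$. Take a point of $\operatorname{conv}\{\sigma(0,b)\}$ nearest to $z_{\rm root}$, and write it as a convex combination $z'=\sum_b\theta_b\sigma(0,b)$. By (9) and (10),
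$$(1-\gamma)(1-\theta_{b^*})\le Y_{0,b^*}(z')\le2f(z)\le\tfrac14.$$
Hence $\theta_{b^*}>1/2$, which identifies $b^*$. ∎

### 3.2 Placement in the network

**Lemma 10.** *The function $f$ can be written in the form (2) on $\mathcal G$ with width $O(\Delta q^6)$, using sets $\mathcal N_i$ that do not depend on the tables. Table $\pi_j$ affects only nodes of $U'$ when $T-j$ is even, and only nodes of $U$ otherwise. Some node of $U$ holds $z_{\rm root}$.*

*Proof.* Take $q^{2h}$ edge-disjoint paths from $U$ to $U'$, and a depth-first tour of a spanning tree of $\mathcal G$. The *position* of a path is the first visit of the tour to its end in $U$.

Assign the leaves, from left to right, to the paths in order of position. Give each internal vertex the position of its leftmost leaf. Put each $\varphi_v$ at its position, and put $\varphi_{\rm out}$ and $z_{\rm root}$ at the position of the root. For every other $v$, let all nodes on the tour between the positions of its parent and of $v$ hold $z_v$.

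For each leaf whose table belongs in $U'$, move $\varphi_v$ to the other end of its path, and let the whole path hold $z_v$. All holder sets are connected.

Call the part of the tour between the first and last leaves below a vertex its *span*. At a fixed depth, spans meet only at endpoints. A node occurs at most $\Delta+1$ times in the tour. Its first occurrence carries at most $\Delta$ leaves, and its other occurrences carry none. It therefore meets at most $2\Delta$ spans at each depth. It also lies on at most $\Delta$ paths. So it holds at most $2\Delta hq^2+\Delta+1$ blocks of size $q^3$, and $h\le q$. ∎

**Lemma 11.** *Let the tables be independent and uniformly random, and placed as in Lemma 10. After fewer than $\rho T$ rounds, a node of $U$ guesses $F_{\rm root}(0)$ with probability less than $1/2$.*

This is a version with delays of the pointer-chasing bound of Nisan and Wigderson (1993). It is proved in Appendix D.

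*Proof of Theorem 2.* By Lemmas 9 and 10, a protocol that solves (2) lets a node of $U$ find $F_{\rm root}(0)$ with probability at least $2/3$. By Lemma 11, it uses at least $\rho T$ rounds. Now apply (8). ∎

## 4. Illustrative examples

The table compares $\Gamma$ with the interior-point bound $D\sqrt m$. Constants and logarithmic factors are omitted.

| Network | $\Gamma$ | $D\sqrt m$ |
|---|---|---|
| Path or cycle | $m$ | $m^{3/2}$ |
| Square grid | $m^{3/4}$ | $m$ |
| Cubic grid | $m^{2/3}$ | $m^{5/6}$ |
| Complete binary tree or bounded-degree expander | $\sqrt m$ | $\sqrt m$ |
| Two bounded-degree expanders joined by $w$ disjoint paths of length $\rho$ | $\sqrt m+\rho\sqrt w$ | $\rho\sqrt m$ |
| Cycle of $\ell$ cliques of size $s$ | $\ell+s\sqrt\ell$ | $\ell^{3/2}\sqrt s$ |

The first four rows follow from (1), with $U,U'$ taken as opposite faces for the grids.

In the fifth row, the lower estimate comes from (1) and from taking the two expanders as $U,U'$. For the upper estimate, a path whose ends are at distance $r$ uses at least $r-O(\log m)$ of the $w\rho$ connecting edges. For $r=O(\log m)$, use $\operatorname{cut}\le|\mathcal E|$.

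The last network is the example of Chezhegov et al. (2022). Its diameter gives the term $\ell$, and splitting every clique in half gives $s\sqrt\ell$. Conversely, a path whose ends are at distance $r\ge3$ uses at least $r-2$ of the $\ell$ cycle edges, and for $r\le2$ we again use $\operatorname{cut}\le|\mathcal E|$. When $s$, $k$ and $\ln(1/\varepsilon)$ are polylogarithmic, this network therefore solves every problem (2) in $D^{1+o(1)}$ rounds.

## 5. Conclusion

Without a condition number, the round complexity of partitioned optimization on a low-degree network is determined by its worst pair of regions: their distance times the square root of their connectivity. Weighting each variable by its squared delay attains this bound up to a subpolynomial factor. It remains open whether that factor can be made polylogarithmic, and what the complexity is when messages are short or the width is constant.

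## Appendix A. Proof of Lemma 4

Put $b=\lfloor\log_2m\rfloor+1$ and fix $r\ge1$. We first find at most $b^2\Gamma^2/r^2$ edges whose removal leaves components of diameter at most $3b^2r$. All distances are measured in $\mathcal G$.

We use the ball-growing argument of Awerbuch and Peleg (1990) and Linial and Saks (1993). It places the nodes into *groups* in several phases. At the start of a phase, all ungrouped nodes are available. Pick an available node. Take the least $i\ge0$ such that its ball of radius $(i+1)r$ contains at most twice as many available nodes as its ball of radius $ir$. Then $i<b$. The available nodes of the smaller ball form a group, and all nodes of the larger ball become unavailable. Repeat until no node is available.

Each phase groups at least half of the remaining nodes, so there are at most $b$ phases. Groups have diameter at most $2br$, and groups from the same phase are more than $r$ apart.

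Label the groups of each phase by distinct $b$-bit strings. For each phase and each bit, remove a minimum cut between the union of groups with bit 0 and the union with bit 1, if both are nonempty. By the definition of $\Gamma$, each cut has at most $\Gamma^2/r^2$ edges. A remaining component is connected and meets at most one group from each phase. Its diameter is therefore at most $b(2br+1)\le3b^2r$.

Let $\mathcal F_j$ be the removed set for $r=D^{j/d}$, where $1\le j<d$. Let $\mathcal P_j$ consist of the components left after removing $\mathcal F_j\cup\dots\cup\mathcal F_{d-1}$. Set $\rho_j=\lceil3b^2D^{j/d}\rceil$ for $1\le j\le d$.

Holder sets are connected. So a variable of level $j\ge2$ is held by both ends of some edge in $\mathcal F_{j-1}\cup\dots\cup\mathcal F_{d-1}$. There are at most $kdb^2\Gamma^2/D^{2(j-1)/d}$ such variables. Level 1 has at most $(k+1)m=O(k\Gamma^2)$ variables, by (1). Summing over the levels gives $\nu=O(kd^2b^6\Gamma^2D^{2/d})$. ∎

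## Appendix B. Proof of Lemma 6

**(a)** Let $Q=A^\top MA-R^2$. This matrix is symmetric. For $u\le v$, (5) gives
$$Q_{vu}=\min\{\rho(u),\rho(v)\}^2E_{vu}.$$
Thus both $\|R^{-1}QR^{-1}\|$ and $\|R^{-2}Q\|$ are at most $\sqrt2\|E\|\le1/2$. This proves the first assertion.

Call a constraint *heavy* if $\|u_a\|^2\ge8s_a^2/p$, and *light* otherwise. A light constraint has $\omega_a=O(p)$ and $\|y_a\|=O(1)$. A heavy one has $\|y_a\|^2\le p\|u_a\|^2$. The second assertion follows from
$$\frac1N\sum_a\omega_a\|u_a\|^2\le\operatorname{tr}(A^\top MA)\le2\nu.$$

**(b)** Let $e$ be the first column of $E$, and put $h=(I+R^{-2}Q)^{-1}e$. Then $\|h\|\le2\alpha\le1/p$, and (5) gives $\nabla_x\Phi=MAh$. By (4), this identity can be written as
$$tc+\lambda R^2(x-Ah)=\sum_a\mu_aa,\qquad\mu_a=\frac{\omega_a}N\Big(\langle u_a,h\rangle+\Big(1-\frac2p\Big)\frac{\|u_a\|^2}{s_a}-\frac{2s_a}p\Big).$$
The light constraints satisfy $\sum|\mu_a|=O(p)$. For a heavy constraint,
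$$\mu_a\ge\frac{\omega_a}N\Big(\frac{\|u_a\|^2}{2s_a}-\frac{\|u_a\|}p\Big)\ge\frac{\omega_a\|u_a\|}{Np}\ge0.\tag{11}$$
Also, by (a), $\sum_a\mu_as_a\le\frac2N\sum_a\omega_a\|y_a\|^2=O(p\nu)$.

Since $M\succeq R^2$, part (a) gives $\|RAh\|^2\le2\|Rh\|^2\le\nu$. Both $x$ and $\bar x$ lie in the cube, so $\|Rx\|$ and $\|R\bar x\|$ are at most $\sqrt\nu$. Taking the inner product of the identity with $\bar x-x$ now yields
$$t\langle c,x-\bar x\rangle+\sum_{a\text{ heavy}}\mu_as_a(\bar x)\le O(p\lambda\nu).\tag{12}$$
The sum is nonnegative, which proves (b).

**(c)** Choose $a$ with the largest $r_a$. If it is light, we are done. Otherwise, (12) with $\bar x=0$, together with (3), gives $\mu_a=O(p(\lambda+t)\nu)$.

By (a), $M^{-1}\preceq2AR^{-2}A^\top\preceq2AA^\top$. By the choice of $a$, we have $\|M\|_{\rm op}\le\lambda\nu+4\omega_a\le5\lambda\nu\omega_a$. Since $\|a\|\ge1$, it follows that $\|u_a\|^2\ge1/(10\lambda\nu\omega_a)$. Substituting in (11) gives
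$$r_a^{p-2}\le\omega_a\le10\lambda\nu(Np\mu_a)^2.$$
The logarithm of the right side is at most $O(kL+d\ln p)=O(kL^2\ln C_0)$. For large $C_0$, this is at most $(p-2)\ln(3/2)$. ∎

## Appendix C. Proof of Lemma 7

We first change the parameters, then move the point, and finally replace $A$ by $A^+$ in the definition of $G$.

**Change of parameters.** By (4) and Lemma 6(c), $|\partial_s\psi(y_a)|\le2\omega_as_a$. The Cauchy–Schwarz inequality and Lemma 6(a) give
$$\Big\|R^{-1}A^\top\frac1N\sum_a\partial_s\psi(y_a)\,a\Big\|^2\le\frac2N\sum_a\frac{(\partial_s\psi(y_a))^2}{\omega_a}=O(p\nu).$$
Since $\|R^{-1}G\|=\|RE\|\le\sqrt\nu$, the first column of (5) implies
$$\|R^{-1}A^\top(tc+\lambda R^2x)\|=O(\sqrt{p\nu}).\tag{13}$$

Let $P$ be the change in $G$ caused by updating $\lambda$ or $t$ at fixed $X$.

* If $\lambda>1$, then $t=0$, and $P=(\lambda^+-\lambda)[A^\top R^2x\mid\operatorname{low}(A^\top R^2A)]$. The first column is controlled by (13). For the other columns, Lemma 6(a) gives $\lambda\|R^{-1}A^\top R^2A\|\le2\|R\|=2\sqrt\nu$.
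* If $\lambda=1$, then $P=\delta(1+t)[A^\top c\mid0]$. Since $\|RAR^{-1}\|_{\rm op}\le\sqrt2$, both $\|R^{-1}A^\top c\|$ and $\|R^{-1}A^\top R^2x\|$ are at most $\sqrt{2\nu}$. Then (13) controls $t\|R^{-1}A^\top c\|$.

In both cases, $\|R^{-1}P\|=O(\delta\sqrt{p\nu})\le\alpha^3$.

**Movement of the point.** For $y=(s,u)$ and a direction $v=(v_0,v')$, put $\theta=\langle y,v\rangle/\|y\|^2$. Differentiating $\ln\psi$ twice and completing the square gives
$$\frac{\nabla^2\psi(y)[v,v]}{\psi(y)}=p\Big(\frac{\|v\|^2}{\|y\|^2}-\theta^2\Big)+\frac p{p-1}\theta^2+(p-1)(p-2)\Big(\frac{v_0}s-\frac{p\theta}{p-1}\Big)^2.$$
With $\omega=p\psi(y)/\|y\|^2$, it follows that whenever $\|y\|\le2s$,
$$\frac\omega pI\preceq\nabla^2\psi(y)\preceq10p\,\omega I.\tag{14}$$

Along the segment from $X$ to $X+AZ$, the vector $y_a$ moves by at most $\|Z\|\|u_a\|\le\frac32\alpha^2s_a$. Each $A_{vv}$ changes by a factor within $1\pm\alpha^2$. So the segment is admissible, $r_a\le2$ along it, and each $\omega_a$ changes by at most a factor of 2.

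Let $\Phi^+$ be the potential with the new parameters. Consider the second derivative of $Y\mapsto\Phi^+(X+AY)$ at any point between $0$ and $Z$, in a direction $W\in\mathcal L$. By (14), the quadratic and constraint terms together contribute between $1/(2p)$ and $20p$ times $\operatorname{tr}(W^\top A^\top MAW)$. The logarithmic terms contribute between $0$ and $2\|RW\|^2$. By Lemma 6(a), the total lies between $\Lambda^{-1}\|RW\|^2$ and $\Lambda\|RW\|^2$.

Integrating along the segment, the gradient of this function at $Z$ is
$$\widetilde G=G+P+R\,H(RZ),$$
where $H$ is self-adjoint with spectrum in $[\Lambda^{-1},\Lambda]$. In particular, $\|R^{-2}\widetilde G\|\le\alpha+\alpha^3+\Lambda\alpha^2\le2\alpha$.

**Replacement of $A$.** Write $Z=[z\mid Z']$, so that $A^+=A(I+Z')$. By the chain rule, $G^+-\widetilde G$ is the orthogonal projection of $Z'^\top\widetilde G$ onto $\mathcal L$.

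An entry $Z'_{vu}$ can be nonzero only if $\rho(u)\ge\rho(v)$. Hence $\|R^{-1}Z'^\top R^2\|\le\|RZ\|$, and
$$\|R^{-1}(G^+-\widetilde G)\|\le\|RZ\|\,\|R^{-2}\widetilde G\|\le2\alpha^3.$$
Since $R(E^+-E)=R^{-1}(G^+-G)$, the three steps prove the lemma. ∎

## Appendix D. Proof of Lemma 11

By averaging, assume that the protocol is deterministic. Treat $U$ and $U'$ as two parties, each knowing all tables placed in its region. Divide time into epochs of $\rho$ rounds.

Information travels one edge per round. So the messages sent by one region during an epoch are determined by its tables and by the messages sent by the other region in earlier epochs. Likewise, an output in $U$ after fewer than $\rho T$ rounds is determined by the tables in $U$ and the messages of the first $T-1$ epochs.

Let $a_0=0$ and $a_j=\pi_j(a_{j-1})$. Let $\mathcal Z_j$ consist of $a_1,\dots,a_j$ and the messages of both regions in the first $j$ epochs. Given $\mathcal Z_{j-1}$, passing to $\mathcal Z_j$ reveals one function of each party's input. By induction, the two inputs are independent given $\mathcal Z_j$.

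Let $\delta_j$ be the expected total variation distance between the law of $a_{j+1}$ given $\mathcal Z_j$ and the uniform law. Then $\delta_0=0$. For $j\ge1$ and $a\in\mathcal A$, let $d_j(a)$ be the total variation distance between the law of $\pi_{j+1}(a)$ given $\mathcal Z_j$ and the uniform law. Thus $\delta_j=\mathbb E\,d_j(a_j)$.

The function $d_j$ depends only on $\mathcal Z_{j-1}$ and on the messages in epoch $j$ of the party holding $\pi_{j+1}$. The other party holds $\pi_j$. Hence $d_j$ and $a_j$ are independent given $\mathcal Z_{j-1}$, and
$$\delta_j\le\delta_{j-1}+\frac1{|\mathcal A|}\sum_a\mathbb E\,d_j(a)\le\delta_{j-1}+\sqrt{\frac{\mathsf H(\mathcal Z_j)}{|\mathcal A|}},$$
where $\mathsf H$ denotes entropy. The last step uses the inequalities of Pinsker and Jensen, together with $\sum_aI(\pi_{j+1}(a);\mathcal Z_j)\le\mathsf H(\mathcal Z_j)$. This bound on mutual information holds because the entries of a table are independent.

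Since $\rho T\le m^2$ and $2|\mathcal E|\le m^2$, we have $\mathsf H(\mathcal Z_j)\le m^4B+m\ln|\mathcal A|$. Also, $\sqrt{|\mathcal A|}\ge2^{g/2}\ge100m^6B$. Therefore
$$\delta_{T-1}\le\sqrt{\frac{2m^6B\ln|\mathcal A|}{|\mathcal A|}}\le\sqrt{0.02}.$$

The last table is held in $U'$. Given $\mathcal Z_{T-1}$, the pointer $a_T=F_{\rm root}(0)$ is thus independent of the output in $U$. The probability of a correct guess is at most $1/|\mathcal A|+\delta_{T-1}<1/2$. ∎
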